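\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}
\setlist{leftmargin=10mm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ez}{\mathbb{E}^{(0)}}
\newcommand{\Av}{\mathbb{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[2]{\lVert #1\rVert_{#2}}
\newcommand{\Ete}{\mathscr{E}_{\mathtt{test}}}
\newcommand{\Etr}{\mathscr{E}_{\mathtt{train}}}
\newcommand{\Elo}{\mathscr{E}_{\mathtt{loo}}}
\newcommand{\Ehat}{\hat{\mathscr{E}}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\sm}{\setminus}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
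\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithmdef}{Algorithm}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{remark}{Remark}

\begin{document}

\title[Inference for the generalization error of neural networks]
{Gaussian fluctuations and model-free confidence intervals for the generalization error of multi-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{central limit theorem, confidence interval, cross-validation, generalization error, gradient descent, neural networks}

\begin{abstract}
When the sample size $m$ is comparable to the feature dimension, the training and test errors of a neural network differ by a constant. State evolution describes both to leading order under specific data models, but it does not describe their fluctuations, and so it gives no error bars. We prove a joint central limit theorem, at the rate $m^{-1/2}$, for the training, test and leave-one-out errors after any fixed number of gradient steps. The joint law of features and responses is arbitrary, subject to moment bounds. The network has a smooth activation and any fixed depth, and the bounds are uniform in the width under feature-learning scaling.

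As a statistical application, we construct asymptotically exact confidence intervals of length $O(m^{-1/2})$ for the test error of the network trained on the whole sample. They use only the training data, remain valid after early stopping, and need $O(m^{\delta})$ training runs for any chosen $\delta>0$. Their variance contains a term, absent from the classical cross-validation interval, that measures how two observations affect each other's predictions. In an explicit example we show that no estimator can avoid this term.

The proofs use no state evolution. They rest on a class of formulas that contains gradient descent and is closed under taking the rescaled effect of one observation.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Overview}
Let $z_i=(X_i,Y_i)$, $i\in[m]$, be independent observations from an unknown law $P$ on $\R^n\times\R$. We fit to them a network with $L\ge2$ layers and width $q$,
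\begin{equation}\label{eq:net}
f_{\bm W}(x)=W_L^\top\sigma\big(W_{L-1}^\top\cdots\sigma(W_1^\top x)\big),
\end{equation}
where $W_1\in\R^{n\times q}$, $W_2,\dots,W_{L-1}\in\R^{q\times q}$ and $W_L\in\R^q$. All layers are trained by gradient descent,
\begin{equation}\label{eq:gd}
W_\alpha^{(t+1)}=W_\alpha^{(t)}-\eta_\alpha^{(t)}\,\frac{\partial\mathsf L}{\partial W_\alpha}(\bm W^{(t)}),
\qquad \mathsf L(\bm W)=\frac1{2m}\sum_{i\in[m]}\ell\big(Y_i,f_{\bm W}(X_i)\big),
\end{equation}
for a loss $\ell$ such as the squared or the logistic loss. The \emph{generalization error}, or test error, at iteration $t$ is
\begin{equation}\label{eq:test}
\Ete^{(t)}=\int\ell\big(y,f_{\bm W^{(t)}}(x)\big)\,P(\dd x,\dd y).
\end{equation}
It is a random quantity, attached to the network that was actually trained.

In the proportional regime $m\asymp n$, the training error is in general at a constant distance from \eqref{eq:test}. A held-out set does not fully solve the problem. If its size is $o(m)$, its accuracy is worse than $m^{-1/2}$. If its size is of order $m$, removing it from training can change \eqref{eq:test} by a constant.

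\medskip
\noindent\textbf{Question.} \emph{Can the training data alone give an asymptotically exact confidence interval of length $O(m^{-1/2})$ for \eqref{eq:test}, without a model for $P$?}
\medskip

Three lines of work bear on the Question.
\begin{enumerate}
\item[(T1)] \emph{State evolution.} Han and Imaizumi \cite{HI25} characterize \eqref{eq:gd} for bounded $q$ and $m\asymp n$, building on \cite{Han24}. They use the result to estimate \eqref{eq:test} consistently within a single training run. Estimators of this kind for linear and generalized linear models appear in \cite{BT24,HX24}.
\item[(T2)] \emph{Cross-validation for stable algorithms.} Central limit theorems and confidence intervals for general learning rules are proved in \cite{BBJM20,AZ20}.
\item[(T3)] \emph{Cross-validation in the proportional regime.} The recent papers \cite{Stab26,Var27} study the bias and variance of cross-validation in high dimensions. For ridge regression, \cite{Var27} proves asymptotic normality and gives corrected intervals. This is the closest earlier result on inference that we know.
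\end{enumerate}
Each leaves part of the Question open.
\begin{enumerate}
\item[(L1)] The theory in \cite{HI25} is of first order. Its error is $n^{-1/c_t}$ for a large constant $c_t$, and there is no limit law. It also assumes bounded width, independent feature coordinates and a single-index response.
\item[(L2)] The results in (T2) need one training point to change the centered loss at a test point by $o(m^{-1/2})$. When $m\asymp n$ this change is typically of order exactly $m^{-1/2}$, and the resulting interval can have the wrong coverage.
\item[(L3)] The normal limit in \cite{Var27} comes from the second order Poincar\'e inequality of \cite{Cha09}. It is proved for Gaussian data and for smooth images of Gaussian data, and it does not cover the training of non-linear networks.
\end{enumerate}
We answer the Question affirmatively for every fixed number of iterations. The coordinates of $X_i$ may be dependent, non-centered and anisotropic, and $Y_i$ may depend on $X_i$ in any way.

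\subsection{A fluctuation theory without a data model}
Let $\Phi$ collect the training, test and leave-one-out errors at iterations $1,\dots,T$. Theorem \ref{thm:clt} shows that, given the initialization,
\begin{equation}\label{eq:introclt}
\sqrt m\,(\Phi-\E\Phi)\ \stackrel{d}{\approx}\ \mathcal N\big(0,\,m\cov(\Phi)\big),\qquad m\cov(\Phi)=O(1),
\end{equation}
with error $O(m^{-1/2})$. The constants do not depend on $n$ or $q$. One statement therefore covers bounded width, the mean-field scaling, and the maximal update scaling of \cite{YH21} with random hidden matrices, whatever the relative sizes of $q$ and $m$. At bounded width, $\Phi$ may also contain the deeper-layer weights and the estimator of \cite{HI25}.

\subsection{A statistical application: Confidence intervals for the generalization error}
The leave-one-out error $\Elo^{(t)}$ satisfies (Theorem \ref{thm:loo})
\begin{equation}\label{eq:introloo}
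\sqrt m\,\big(\Elo^{(t)}-\Ete^{(t)}\big)\ \stackrel{d}{\approx}\ \mathcal N(0,\mathsf S_{tt}+\Gamma_{tt}).
\end{equation}
Here $\mathsf S_{tt}$ is the variance of the loss at a fresh point, which is the only term in the classical theory. The second term is
\[
\Gamma_{tt}=m\,\E\big[(\text{effect of }z_2\text{ on the loss at }z_1)\cdot(\text{effect of }z_1\text{ on the loss at }z_2)\big].
\]
Computing $\Elo^{(t)}$ takes $m$ training runs. Algorithm \ref{alg} reproduces it up to $o(m^{-1/2})$, and estimates $\mathsf S+\Gamma$ consistently, with $O(m^\delta)$ runs for any $\delta>0$. It treats training as a black box. The output is a confidence band for the whole test error curve with asymptotically exact coverage (Theorem \ref{thm:ci}).

\subsection{A further theoretical implication: The price of reusing the training data}
An independent test set of size $m$ would give \eqref{eq:introloo} without $\Gamma$. One may ask whether a better estimator could do the same with the training set. Proposition \ref{prop:price} shows that in general none can. In an explicit classification problem with a small learning rate, every estimator has worst-case mean squared error at least about twice that of a fresh test set. Algorithm \ref{alg} attains this constant as the learning rate tends to zero.

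\subsection{Proof techniques}
Adding one observation moves each first-layer weight vector, and each prediction, by about $m^{-1/2}$. The Efron--Stein inequality then bounds the variance of the test error only by a constant. Moreover, interactions among two or more observations contribute to the fluctuations at leading order. Hence \eqref{eq:introclt} cannot be proved by linearizing in the observations.

We introduce a class of \emph{expressions}, generated by seven rules, that contains the quantities computed by gradient descent. It has three properties.
\begin{enumerate}
\item[(i)] Every expression has bounded moments.
\item[(ii)] The effect of one observation on an expression is $m^{-1/2}$ times an expression.
\item[(iii)] If a scalar expression has been averaged over all its variables, that effect is $m^{-1}$ times an expression.
\end{enumerate}
Property (iii) is the main step. Its proof is a finite-difference form of back-propagation through the entire training run. Because it is an exact identity within the class, it can be applied to its own output. One application gives the variance bound. A second application shows that the conditional variances of the Doob martingale concentrate, which gives \eqref{eq:introclt}. Repeated application shows that the expected learning curve is smooth in the sample size to every order, which is what makes Algorithm \ref{alg} cheap.

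\subsection{Further related literature}
Leading-order descriptions of first order methods under random matrix models are given in \cite{CCM21,Han24,DGPZ26}. Inductive moment bounds for derivatives and leave-out differences of such iterations are used in \cite{CL21,GY22,BHX25,DGPZ26}, and Lemma \ref{lem:mom} is in that tradition. The idea of treating a neural computation as a formula in a language closed under differentiation comes from tensor programs \cite{YH21,GY22}. Central limit theorems in the width, such as \cite{SS20}, concern a different limit.

The role of correlations between cross-validation errors is discussed in \cite{BG04,BHT24}. Consistency of leave-one-out estimates in the proportional regime is studied in \cite{RM20,PWT24}. The elementary covariance identity behind $\Gamma$ (Lemma \ref{lem:cov}) is a discrete counterpart of the second order Stein formula \cite{BZ21}, and we claim no novelty for it. Removing bias by extrapolation in the sample size is the generalized jackknife \cite{SGO71}; see \cite{Bur89} for a bias correction of cross-validation. Representing a conditional variance through a partly resampled data set is familiar from \cite{Cha08}.

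\subsection{Organization and notation}
Section \ref{sec:pre} sets up training on subsamples. Sections \ref{sec:meta}--\ref{sec:price} state the results. Section \ref{sec:calc} develops the calculus of expressions, and Sections \ref{sec:pf3}--\ref{sec:pf5} contain the remaining proofs.

We write $[a:b]=\{a,\dots,b\}$ and $[m]=[1:m]$, and we drop the braces in $B\cup\{i\}$ and $B\sm\{i\}$. The Euclidean and Frobenius norms are both $|\cdot|$, and $\nm{U}{p}=(\E|U|^p)^{1/p}$. A superscript $(0)$ on $\E$, $\mathbb P$, $\var$ or $\cov$ means conditioning on the initialization. The class $\mathscr C$ consists of the $C^\infty$ functions of finitely many real variables that grow at most polynomially, together with each of their partial derivatives.

\section{Preliminaries: Gradient descent on subsamples}\label{sec:pre}

For $B\subset[m]$, let $\bm W^{(t)}(B)$ be the iterate \eqref{eq:gd} when the sum in $\mathsf L$ is restricted to $i\in B$. The initialization, the learning rates and \emph{the factor $1/(2m)$} are unchanged. Fix a horizon $T$. For $z=(x,y)$ define the following vectors in $\R^T$:
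\[
\bl(z;B)=\Big(\ell\big(y,f_{\bm W^{(t)}(B)}(x)\big)\Big)_{t\in[T]},\quad
R(B)=\int\bl(z;B)\,P(\dd z),\quad \xi(z;B)=\bl(z;B)-R(B).
\]
The three error curves are
\[
\Ete=R([m]),\qquad \Etr=\frac1m\sum_{i\in[m]}\bl(z_i;[m]),\qquad \Elo=\frac1m\sum_{i\in[m]}\bl(z_i;[m]\sm i).
\]

We now write back-propagation so that every quantity is of order one at every width. Let $w(a)$, $a\in[q]$, be the columns of $W_1$, and put
\begin{equation}\label{eq:split}
W_\alpha=q^{-1/2}G_\alpha+q^{-1}V_\alpha\quad(1<\alpha<L),\qquad W_L=q^{-1}V_L .
\end{equation}
The matrices $G_\alpha$ belong to the initialization and stay fixed, while the $V_\alpha$ absorb the updates. At a point $(x,y)$, the forward pass is
\begin{equation}\label{eq:fwd}
h_1(a)=\ip{x}{w(a)},\quad h_\alpha(a)=\sum_b W_\alpha(b,a)\,\sigma(h_{\alpha-1}(b)),\quad
f_{\bm W}(x)=\frac1q\sum_bV_L(b)\,\sigma(h_{L-1}(b)),
\end{equation}
for $1<\alpha<L$. With $\delta_L=\frac12\partial_2\ell(y,f_{\bm W}(x))$, the backward pass is
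\begin{equation}\label{eq:bwd}
\delta_{L-1}(b)=\sigma'(h_{L-1}(b))\,V_L(b)\,\delta_L,\qquad
\delta_{\alpha-1}(b)=\sigma'(h_{\alpha-1}(b))\sum_aW_\alpha(b,a)\,\delta_\alpha(a).
\end{equation}
By the chain rule, one gradient step on $B$ subtracts from $w(a)$, $V_\alpha(b,a)$ and $V_L(b)$, respectively,
\begin{equation}\label{eq:upd}
\frac{\eta_1}{q}\cdot\frac1m\sum_{i\in B}X_i\,\delta_1(a),\qquad
\eta_\alpha\cdot\frac1m\sum_{i\in B}\sigma(h_{\alpha-1}(b))\,\delta_\alpha(a),\qquad
q\eta_L\cdot\frac1m\sum_{i\in B}\sigma(h_{L-1}(b))\,\delta_L ,
\end{equation}
where the $i$-th summand is evaluated at $z_i$.

\section{Meta theory: Gaussian fluctuations of gradient descent training}\label{sec:meta}

\subsection{Assumptions}
Let $X\in\R^{m\times n}$ have rows $X_1,\dots,X_m$.

\begin{assumption}\label{ass}
There are finite constants $\Lambda$ and $(K_p)_{p\ge1}$ for which the following hold.
\begin{enumerate}
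\item[(A1)] The observations are i.i.d., and for every $p\ge 1$,
\[
\sup_{|u|=1}\nm{\ip{X_1}{u}}{p}+\nm{Y_1}{p}+m^{-1/2}\big\lVert\,\nm{X}{\mathrm{op}}\big\rVert_p\le K_p .
\]
\item[(A2)] The activation $\sigma$ and the loss $\ell$ belong to $\mathscr C$.
\item[(A3)] The initialization is independent of the data. The entries of the $G_\alpha$ in \eqref{eq:split} are centered, mutually independent, and independent of $W_1^{(0)},V_2^{(0)},\dots,V_L^{(0)}$. Every column $w^{(0)}(a)$, and every entry of $G_\alpha$ and $V^{(0)}_\alpha$, has $\nm{\cdot}{p}\le K_p$ for all $p$.
\item[(A4)] The numbers $\eta_1^{(t)}/q$, $\eta^{(t)}_\alpha$ for $1<\alpha<L$, and $q\eta_L^{(t)}$ lie in $[0,\Lambda]$.
\end{enumerate}
\end{assumption}

Constants $C$, and those implied by $\lesssim$, depend only on $L,T,\sigma,\ell,\Lambda,(K_p)$ and on the integers $k$ and $D$ where these appear. In asymptotic statements, $n$, $q$, $P$, the initialization and the learning rates may vary with $m$ in any way.

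\begin{remark}
We comment on the scope of these conditions.
\begin{enumerate}
\item Condition (A1) holds if $Y_1$ has bounded moments, $n\lesssim m$, and the marginals $\ip{X_1}{u}$, $|u|=1$, have bounded sub-gaussian norms. The operator norm bound follows by centering and the net argument of \cite[Theorem 4.4.5]{Ver18}. This includes the data model of \cite{HI25} with i.i.d.\ noise having all moments. It also includes arbitrary mixtures of such laws, for which quadratic forms in $X_1$ need not concentrate.
\item For bounded $q$, conditions (A3) and (A4) allow any bounded deterministic initialization (take $G_\alpha=0$) and any bounded learning rates. For large $q$, the choice $G_\alpha=0$ is the mean-field scaling, and Gaussian $G_\alpha$ is the maximal update scaling.
\item Condition (A2) allows sigmoid, tanh, softplus, GELU and polynomial activations. It excludes ReLU and the zero--one loss, and it asks for more derivatives than \cite{HI25} does. The horizon $T$ is fixed, and we do not track how the constants grow with it.
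\end{enumerate}
\end{remark}

\subsection{The central limit theorem}

\begin{definition}\label{def:obs}
An \emph{observable} is any coordinate of $\Etr$, $\Ete$ or $\Elo$, or any overlap $q^{-1}\tr(W_1^{(s)\top}W_1^{(t)})$ with $s,t\le T$. If $q\le\Lambda$, we also include the entries of $W_\alpha^{(t)}$ for $\alpha\ge2$, and of $W_1^{(t)\top}u$ for a deterministic unit vector $u$. If moreover $n\le\Lambda m$ and $\ell$ is the squared loss, we include the estimator $\Ehat_{\mathtt{HI}}^{(t)}$ of \cite[Algorithm 1]{HI25}.
\end{definition}

For a random vector $U$, and a covariance matrix $\Sigma$ that may depend on the initialization, let
\[
\mathfrak d(U,\Sigma)=\sup_\psi\Big|\Ez\psi(U)-\int\psi\,\dd\mathcal N(0,\Sigma)\Big| .
\]
The supremum is over $\psi\in C^3$ whose partial derivatives of orders one to three are bounded by $1$.

\begin{theorem}\label{thm:clt}
Under Assumption \ref{ass}, let $\Phi$ be a vector of $k$ observables and put $\Sigma_\Phi=m\cov^{(0)}(\Phi)$. Then $\E|\Sigma_\Phi|\le C$ and
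\[
\E\,\mathfrak d\big(\sqrt m\,(\Phi-\Ez\Phi),\,\Sigma_\Phi\big)\le Cm^{-1/2}.
\]
\end{theorem}

The rate cannot be improved. With zero learning rates the training error is an i.i.d.\ average, and its skewness already produces an error of order $m^{-1/2}$. Note that the centering is the exact mean. We do not claim that a state evolution prediction is accurate to this order.

\subsection{Smoothness of the learning curve}
Let $\bar R(r)=\Ez R([r])$ for $r\in[0:m]$.

\begin{theorem}\label{thm:smooth}
Under Assumption \ref{ass}, for all integers $D,N\ge1$ and $r\ge0$ with $r+DN\le m$,
\[
\bigg\lVert\sum_{d=0}^D(-1)^d\binom Dd\bar R(r+dN)\bigg\rVert_2\le C\Big(\frac Nm\Big)^D .
\]
\end{theorem}

Thus $\bar R$ behaves as a smooth function of $r/m$, down to the scale of single observations. Both theorems are proved in Section \ref{sec:pf3}.

\section{Algorithmic inference for the generalization error}\label{sec:inf}

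\subsection{The limit law of the leave-one-out error}
Define
\[
\Xi=\frac1m\sum_{i\in[m]}\xi(z_i;[m]\sm i),\qquad \Sigma=m\cov^{(0)}(\Xi).
\]
Note that $\Ez\Xi=0$. With $B=[3:m]$, define the $T\times T$ matrices
\begin{align*}
\mathsf S&=\Ez\,\xi(z_1;B)\,\xi(z_1;B)^\top,\\
\Gamma&=m\,\Ez\big(\bl(z_1;B\cup2)-\bl(z_1;B)\big)\big(\bl(z_2;B\cup1)-\bl(z_2;B)\big)^\top .
\end{align*}

\begin{theorem}\label{thm:loo}
Under Assumption \ref{ass}, the following hold.
\begin{enumerate}
\item $\nm{\Elo-\Ete-\Xi}{2}\le Cm^{-1}$, and $\E\,\mathfrak d\big(\sqrt m(\Elo-\Ete),\Sigma\big)\le Cm^{-1/2}$.
\item $\nm{\mathsf S}{2}+\nm{\Gamma}{2}\le C$, and $\nm{\Sigma-\mathsf S-\Gamma}{2}\le Cm^{-1/2}$.
\item $\Sigma_{tt}\ge\var^{(0)}\big(\Ez[\bl_t(z_1;[2:m])\mid z_1]\big)$ for every $t\in[T]$.
\end{enumerate}
\end{theorem}

Part (3) shows that noise in the response keeps the limit non-degenerate. Suppose that the loss is the squared loss and $Y=F(X)+\varepsilon$, with $F$ arbitrary and $\varepsilon$ independent of $X$. Conditioning on $X_1$ in (3) gives
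\[
\Sigma_{tt}\ge\inf_{c\in\R}\var\big((\varepsilon-c)^2\big).
\]
The right side is positive unless $\varepsilon$ takes at most two values.

\subsection{A confidence band from few training runs}

\begin{algorithmdef}\label{alg}
The input consists of the data, a level $\beta\in(0,1)$, and integers $D\ge1$ and $J$ with $2D\le J\le m/2$. Put $N=\lceil m/J\rceil$.
\begin{enumerate}
\item \emph{Choose the training sets.} Without looking at the data, partition $[m]$ into folds $I_1,\dots,I_J$ of size at most $N$. For $j\in[J]$ and $d\in[D]$, choose $B_{j,d}\subset[m]\sm I_j$ of size $m-dN$.
\item \emph{Compute the center.} Train on every $B_{j,d}$ and set
\[
\mathsf{CV}_d=\frac1m\sum_{j\in[J]}\sum_{i\in I_j}\bl(z_i;B_{j,d}),\qquad
\Ehat=\sum_{d\in[D]}(-1)^{d-1}\binom Dd\,\mathsf{CV}_d .
\]
\item \emph{Compute the covariance.} For $j\in[J]$, let $(i,i')=(2j-1,2j)$ and $B=[m]\sm\{i,i'\}$. Train on $B$, $B\cup i$ and $B\cup i'$, and set
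\begin{gather*}
u_j=\bl(z_i;B)-\bl(z_{i'};B),\\
v_j=\bl(z_i;B\cup i')-\bl(z_i;B),\qquad v_j'=\bl(z_{i'};B\cup i)-\bl(z_{i'};B).
\end{gather*}
Let $\hat\Sigma$ be the positive semi-definite part of $J^{-1}\sum_jH_j$, where
\[
H_j=\tfrac12u_ju_j^\top+\tfrac m2\big(v_jv_j'^\top+v_j'v_j^\top\big).
\]
\item \emph{Output the band.} Let $\hat c$ be the $(1-\beta)$-quantile of $\max_t|\mathsf Z_t|/\hat\Sigma_{tt}^{1/2}$ for $\mathsf Z\sim\mathcal N(0,\hat\Sigma)$, with $0/0=0$. For $t\in[T]$, return
\[
\mathsf{CI}^{(t)}=\Big[\Ehat^{(t)}\pm\hat c\,\big(\hat\Sigma_{tt}/m\big)^{1/2}\Big].
\]
\end{enumerate}
\end{algorithmdef}

\begin{theorem}\label{thm:ci}
Under Assumption \ref{ass},
\begin{equation}\label{eq:ci}
\sqrt m\,\nm{\Ehat-\Elo}{2}\le C\big(J^{-1/2}+m^{1/2}J^{-D}\big),\qquad
\nm{\hat\Sigma-\Sigma}{2}\le C\big(J^{-1/2}+m^{-1/4}\big).
\end{equation}
Let $m\to\infty$ with $D$ fixed and $J^D/\sqrt m\to\infty$. Suppose that for some $c>0$ we have $\min_t\Sigma_{tt}\ge c$ with probability tending to one. Then
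\[
\mathbb P^{(0)}\Big(\Ete^{(t)}\in\mathsf{CI}^{(t)}\text{ for all }t\in[T]\Big)\longrightarrow1-\beta\qquad\text{in probability.}
\]
\end{theorem}

The proofs of Theorems \ref{thm:loo} and \ref{thm:ci} are in Section \ref{sec:pf4}.

\begin{remark}
We record three consequences.
\begin{enumerate}
\item The algorithm uses $(D+3)J$ training runs. For any $\delta\in(0,1)$ one may take $J=\lceil m^\delta\rceil$ and $D>1/(2\delta)$. By \eqref{eq:ci}, the extrapolation does not increase the limiting variance.
\item Coverage is simultaneous in $t$. Hence $\mathsf{CI}^{(\hat t)}$ covers $\Ete^{(\hat t)}$ with limiting probability at least $1-\beta$, for any data-dependent stopping time $\hat t\le T$.
\item The proofs are unchanged if $\bl$ stacks the losses of a fixed number of networks trained on the same data. This gives intervals that remain valid after choosing among architectures or learning rates.
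\end{enumerate}
\end{remark}

\section{A further implication: The price of reusing the training data}\label{sec:price}

In this section $L=2$, $q=1$, $\sigma(u)=u$, the loss is the squared loss, $W_1^{(0)}=0$ and $W_2^{(0)}=1$. We take one step with learning rate $\eta>0$. The second layer does not move, and the trained network is
\begin{equation}\label{eq:onestep}
x\mapsto\ip{w(B)}{x},\qquad w(B)=\frac\eta m\sum_{i\in B}Y_iX_i .
\end{equation}
Let $m/n\to\phi\in(0,\infty)$ and put $s=\eta^2/\phi$.

\subsection{The term $\Gamma$ cannot be avoided}
Under $P_\mu$, let $Y$ be a uniform sign, and let $YX\sim\mathcal N(\mu,I_n)$ be independent of $Y$. Put $\mathcal M=\{\mu:|\mu|\le m^{-1/5}\}$.

\begin{proposition}\label{prop:price}
Uniformly over $\mu\in\mathcal M$, we have $\mathsf S\to4s+2s^2$ and $\Gamma\to4s$. Moreover,
\[
\liminf_{m\to\infty}\ \inf_{\tilde{\mathscr E}}\ \sup_{\mu\in\mathcal M}\ m\,\E_\mu\big(\tilde{\mathscr E}-\Ete^{(1)}\big)^2\ge8s,
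\]
where the infimum is over all functions of the training data.
\end{proposition}

After multiplication by $m$, the limiting mean squared errors compare as follows.
\begin{center}
\begin{tabular}{c|c|c}
Fresh test set of size $m$ & Any estimator from the training data & Algorithm \ref{alg}\\ \hline
$4s+2s^2$ & at least $8s$ & $8s+2s^2$
\end{tabular}
\end{center}
So for $s<2$ the training set is strictly less useful for evaluation than a test set of the same size. As $s\to0$, the ratio between the risk of Algorithm \ref{alg} and the lower bound tends to one. The classical interval $\Elo\pm1.96(\mathsf S/m)^{1/2}$ uses only the fraction $(2+s)/(4+s)$ of the true variance, and its limiting coverage falls to about $83\%$ as $s\to0$.

\subsection{Why a new center is needed}
By Theorem \ref{thm:clt}, the error of the single-run estimator of \cite{HI25} is asymptotically normal around its mean. That mean need not be negligible, even in the model for which the estimator was designed.

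\begin{proposition}\label{prop:bias}
Let the entries of $X$ be i.i.d.\ from a fixed sub-gaussian law with mean $0$, variance $1$ and third moment $\kappa$. Let $Y_i=1+n^{-1/2}\sum_jX_{ij}$ and $\eta=1$. Then
\[
\sqrt m\,\E\big(\Ehat_{\mathtt{HI}}^{(1)}-\Ete^{(1)}\big)\longrightarrow-2\kappa/\sqrt\phi .
\]
\end{proposition}

This does not affect the consistency proved in \cite{HI25}. Both propositions are proved in Section \ref{sec:pf5}.

\section{Proof preliminaries: A calculus of expressions}\label{sec:calc}

\subsection{Expressions}
Extend the sample by independent copies to $z_1,\dots,z_{2m}$. Fix a partition of $[2m]$ into a bounded number of deterministic \emph{cells}. We use \emph{data variables} $\zeta=(x_\zeta,y_\zeta)\in\R^n\times\R$ and \emph{neuron variables} $a,b,\ldots\in[q]$.

\begin{definition}
An \emph{expression} $f(\,\cdot\,;B)$ is a function of finitely many variables and of $(z_l)_{l\in B}$, where $B\subset[2m]$. It takes values in $\R$ or $\R^n$, and is given by a finite formula built with the following rules.
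\begin{enumerate}
\item[(E1)] \emph{Atoms.} These are $y_\zeta$, the vector $x_\zeta/\sqrt m$, and scalars or vectors that depend only on neuron variables and on $W_1^{(0)},V_2^{(0)},\dots,V_L^{(0)}$ and are bounded in every $L^p$. Bounded constants such as $m^{-1/2}$ are atoms.
\item[(E2)] \emph{Smooth operations.} These are $g(f_1,\dots,f_r)$ for $g\in\mathscr C$ and scalars $f_1,\dots,f_r$, together with $v+v'$, $fv$ and $\ip{v}{v'}$ for vectors $v,v'$ and a scalar $f$.
\item[(E3)] \emph{Projections.} These are $\ip{x_\zeta}{v}$, provided that $\zeta$ is not a variable of $v$.
\item[(E4)] \emph{Population averages.} These are $\int f(\zeta;B)P(\dd\zeta)$ and, for scalar $f$, the weighted form $\int x_\zeta f(\zeta;B)P(\dd\zeta)$.
\item[(E5)] \emph{Empirical averages.} For a cell $I$, these are
\[
\frac1m\sum_{l\in B\cap I}f(z_l;B\sm l)\quad\text{and, for scalar $f$, the weighted form}\quad\frac1m\sum_{l\in B\cap I}X_l\,f(z_l;B\sm l).
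\]
\item[(E6)] \emph{Neuron averages.} These are $q^{-1}\sum_bf(b)$.
\item[(E7)] \emph{Hidden matrices.} These are $q^{-1/2}\sum_bG(a,b)f(b)$, where $G$ is some $G_\alpha$ or $G_\alpha^\top$, and $f$ is a scalar with no neuron variable other than $b$.
\end{enumerate}
Variables that a rule does not touch are suppressed in the notation. A variable that has been summed or integrated out is no longer a variable. An expression without variables is \emph{closed}. The \emph{rank} of a formula is the largest number of nested uses of (E3) in it.
\end{definition}

Formulas do not depend on $m,n,q,P$ or on the contents of the cells. Constants in this section may depend on the formula and on the bounds for its atoms. Refining the partition, or permuting $[2m]$, turns expressions into expressions. For fixed $m,n,q$ and a fixed initialization, every expression grows at most polynomially in the data, so the integrals in (E4) exist. In $\nm{f(B)}{p}$, the data variables are independent draws from $P$, independent of $(z_l)_{l\in B}$ and of the initialization. All bounds are uniform in the neuron variables.

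\subsection{Moment estimates}

\begin{lemma}\label{lem:mom}
Let $f$ be an expression, let $B'\subset B\subset[2m]$, and put $\epsilon=(|B\sm B'|/m)^{1/2}$. For every $p\ge2$,
\[
\nm{f(B)}{p}\lesssim_p1,\qquad\nm{f(B)-f(B')}{p}\lesssim_p\epsilon .
\]
\end{lemma}

\begin{proof}
Rule (E7) calls for a stronger induction hypothesis. For $\omega\in[0,1]^q$, replace every entry $G_\alpha(a,b)$ by $\omega_a\omega_bG_\alpha(a,b)$. For a finite sequence $S$ in $[q]$, let $\partial_S$ be the corresponding partial derivative in $\omega$. Let $\nu(S)$ be the number of distinct elements of $S$ that are not values of the neuron variables of $f$. We show by induction on the length of the formula that, uniformly in $\omega,B,B'$,
\begin{equation}\label{eq:ind}
\nm{\partial_Sf(B)}{p}\lesssim q^{-\nu(S)/2},\qquad\nm{\partial_Sf(B)-\partial_Sf(B')}{p}\lesssim\epsilon\,q^{-\nu(S)/2}.
\end{equation}
The constants may depend on $p$ and on the length of $S$. The lemma is the case $S=\emptyset$, $\omega\equiv1$.

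\emph{Rule (E1).} Atoms depend on neither $\omega$ nor $B$. The bound for $x_\zeta/\sqrt m$ follows from $|X_1|\le\nm{X}{\mathrm{op}}$.

\emph{Rule (E2).} By the chain rule, $\partial_Sg(f_1,\dots,f_r)$ is a finite sum of products. Each product contains a derivative of $g$ and one factor $\partial_{S'}f_e$ for each block $S'$ of a partition of $S$. Every element counted by $\nu(S)$ is counted in at least one block. H\"older's inequality and polynomial growth give the first bound in \eqref{eq:ind}. Replacing $B$ by $B'$ in one factor at a time gives the second. Sums and bilinear operations are treated in the same way.

\emph{Rules (E3)--(E5).} These commute with $\partial_S$. If a vector $c$ does not depend on $\zeta$, then $\nm{\ip{x_\zeta}{c}}{p}\le K_p\nm{c}{p}$ by (A1). Unweighted averages are handled by Minkowski's inequality. For weighted averages with scalar coefficients, (A1) gives
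\[
\Big\lVert\int x_\zeta\,c(\zeta)P(\dd\zeta)\Big\rVert_p\le K_2\nm{c}{p},\qquad
\Big\lVert\frac1m\sum_{l\in[2m]}X_lc_l\Big\rVert_p\le2K_{2p}\Big(\frac1m\sum_{l\in[2m]}\nm{c_l}{2p}^2\Big)^{1/2}.
\]
The second inequality uses only the operator norm, so the $c_l$ may depend on the data. In the difference of two empirical averages, the terms with $l\in B'$ obey the second bound in \eqref{eq:ind}. There are at most $\epsilon^2m$ other terms, and they obey the first bound. Since $\epsilon^2\le2$, this suffices.

\emph{Rule (E6).} The terms with $b\notin S$ obey the required bounds. The boundedly many terms with $b\in S$ lose at most a factor $q^{1/2}$, and they carry the weight $q^{-1}$.

\emph{Rule (E7).} The rule is linear, so the two bounds have the same proof, and we give the first. Let $\nu$ be the number of distinct elements of $S$ other than $a$. Consider
\[
\partial_S\Big[q^{-1/2}\sum_b\omega_a\omega_bG(a,b)f(b)\Big].
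\]
Each of the boundedly many $b\in S\cup\{a\}$ contributes $\lesssim q^{-1/2}q^{-(\nu-1)/2}$. By the product rule, the other terms form a bounded combination of sums
\[
q^{-1/2}\sum_{b\notin S\cup\{a\}}\omega_b\,G(a,b)\,\partial_{S'}f(b),
\]
where $S'$ is $S$, or $S$ with one copy of $a$ removed. If $a\in S'$, each summand has norm $\lesssim q^{-(\nu+1)/2}$, and the triangle inequality suffices. If $a\notin S'$, write $\partial_{S'}f(b)$ as its value $c_b$ at $\omega_a=0$ plus the integral of $\partial_a\partial_{S'}f(b)$ over $[0,\omega_a]$. The integral is covered by the previous case. The $c_b$ are independent of row $a$ of $G$, whose entries are independent and centered. By the Marcinkiewicz--Zygmund inequality,
\[
\Big\lVert q^{-1/2}\sum_b\omega_bG(a,b)c_b\Big\rVert_p\lesssim\Big(q^{-1}\sum_b\nm{c_b}{p}^2\Big)^{1/2}\lesssim q^{-\nu/2}.\qedhere
\]
\end{proof}

\subsection{The effect of one observation}

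\begin{lemma}\label{lem:diff}
For every expression $f$ and every $i\in[2m]$, there is an expression $\nabla_if$, with one new data variable $\zeta_*$, such that
\[
\nabla_if(B)\big|_{\zeta_*=z_i}=\sqrt m\,\big(f(B\cup i)-f(B)\big)\qquad\text{whenever }i\notin B .
\]
Its formula depends on $i$ only through the cell of $i$, and its rank is at most that of $f$.
\end{lemma}

\begin{proof}
We use induction on the length, and write $f^+=f+m^{-1/2}\nabla_if$. For atoms, $\nabla_if=0$. For a tuple $\bm f=(f_1,\dots,f_r)$ of scalars,
\[
\nabla_ig(\bm f)=\sum_eg_e(\bm f,\bm f^+)\,\nabla_if_e,\qquad g_e(u,u')=\int_0^1\partial_eg\big(u+\theta(u'-u)\big)\,\dd\theta,
\]
and $g_e\in\mathscr C$. Also $\nabla_i(fv)=(\nabla_if)v+f^+\nabla_iv$, and likewise for inner products. The operator $\nabla_i$ commutes with sums and with (E3), (E4), (E6) and (E7). The side conditions of (E3) and (E7) are preserved, because $\zeta_*$ is new and no neuron variable is added. For (E5),
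\begin{align}
\nabla_i\Big[\frac1m\sum_{l\in B\cap I}f(z_l;B\sm l)\Big]&=\frac{\bm1_{i\in I}}{\sqrt m}\,f(\zeta_*;B)+\frac1m\sum_{l\in B\cap I}(\nabla_if)(z_l;B\sm l),\label{eq:d1}\\
\nabla_i\Big[\frac1m\sum_{l\in B\cap I}X_lf(z_l;B\sm l)\Big]&=\bm1_{i\in I}\,\frac{x_{\zeta_*}}{\sqrt m}\,f(\zeta_*;B)+\frac1m\sum_{l\in B\cap I}X_l\,(\nabla_if)(z_l;B\sm l).\label{eq:d2}
\end{align}
None of these formulas raises the rank.
\end{proof}

Lemma \ref{lem:diff} lets us evaluate quantities at a point of the training set. For $l\in B$,
\begin{equation}\label{eq:in}
f(B)=f^+(z_l;B\sm l),\qquad \ip{X_l}{v(B)}=v^\sharp(z_l;B\sm l),
\end{equation}
where $z_l$ is substituted for $\zeta_*$ in the expressions
\[
f^+=f+m^{-1/2}\nabla_lf,\qquad v^\sharp=\ip{x_{\zeta_*}}{v}+\ip{x_{\zeta_*}/\sqrt m}{\nabla_lv}.
\]
The second term of $v^\sharp$ is the effect of a training point on its own pre-activation. In \cite{HI25} its role is played by the Onsager correction. Here it is kept exactly and is never evaluated.

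\subsection{Averaging gains a second factor $m^{-1/2}$}
Let $\Av$ denote successive unweighted averages, of types (E4), (E5) or (E6), over a finite and possibly empty list of variables. Their order does not matter. Indeed, the empirically averaged variables run over distinct indices of $B$, all of which are removed from $B$. For scalars, $\ip{\cdot}{\cdot}$ means the product.

\begin{lemma}\label{lem:adj}
Let $f$ and $\lambda$ be expressions, both scalar or both vector-valued, all of whose variables are averaged by $\Av$. Then
\[
\sqrt m\ \Av\,\ip{\lambda}{\nabla_if}
\]
agrees, for $i\notin B$, with an expression whose only variable is $\zeta_*$. Its formula depends on $i$ only through the cell of $i$.
\end{lemma}

\begin{proof}
We use induction on the pair (rank, length) of $f$ in lexicographic order, and prove the claim for all $\lambda$ and $\Av$ at once. We distinguish cases by the last rule used in $f$. For an atom, $\nabla_if=0$.

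\emph{Rule (E2).} Sums are handled by linearity. Taylor's formula with integral remainder gives
\[
\nabla_ig(\bm f)=\sum_e\partial_eg(\bm f)\,\nabla_if_e+m^{-1/2}\sum_{e,e'}g_{ee'}(\bm f,\bm f^+)\,\nabla_if_e\,\nabla_if_{e'},\qquad g_{ee'}\in\mathscr C .
\]
For the first sum, apply the induction hypothesis to $f_e$ with the multiplier $\lambda\,\partial_eg(\bm f)$. In the second sum, the factor $m^{-1/2}$ cancels $\sqrt m$, and what remains is an expression by Lemma \ref{lem:diff}. Similarly,
\[
\ip{\lambda}{\nabla_i(f'v)}=\ip{\lambda}{v}\nabla_if'+\ip{f'\lambda}{\nabla_iv}+m^{-1/2}\,\nabla_if'\,\ip{\lambda}{\nabla_iv},
\]
and inner products are treated in the same way.

\emph{Rules (E4) and (E6).} Here $f$ is an average of a shorter expression $f'$. Add the averaged variable to $\Av$ and apply the induction hypothesis to $f'$. In the weighted case the new multiplier is $\ip{x_\zeta}{\lambda}$. This is allowed by (E3), since $\zeta$ is not a variable of $\lambda$.

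\emph{Rule (E7).} Here $f(a)=q^{-1/2}\sum_bG(a,b)f'(b)$. Let $\bar\lambda(a)$ be the average of $\lambda$ over all its neuron variables other than $a$. Then
\[
\frac1q\sum_a\bar\lambda(a)\,\nabla_if(a)=\frac1q\sum_b\lambda'(b)\,\nabla_if'(b),\qquad \lambda'(b)=q^{-1/2}\sum_aG(a,b)\bar\lambda(a).
\]
The multiplier $\lambda'$ is an expression by (E7), so the induction hypothesis applies to $f'$.

In the last two cases we work inside the other averages of $\Av$, and $B$ denotes the set that remains there.

\emph{Rule (E5).} Let $f=m^{-1}\sum_{l\in B\cap I}X_lf'(z_l;B\sm l)$. By \eqref{eq:d2} and \eqref{eq:in},
\[
\sqrt m\,\ip{\lambda}{\nabla_if}=\bm1_{i\in I}\,\ip{x_{\zeta_*}}{\lambda}\,f'(\zeta_*;B)+\sqrt m\cdot\frac1m\sum_{l\in B\cap I}\lambda^\sharp(z_l;B\sm l)\,(\nabla_if')(z_l;B\sm l).
\]
The first term is an expression by (E3), because $\zeta_*$ is not a variable of $\lambda$. For the second, add the average over $l$ to $\Av$ and apply the induction hypothesis to $f'$. The unweighted case follows in the same way from \eqref{eq:d1}. There the first term is $\bm1_{i\in I}\ip{\lambda}{f'(\zeta_*;B)}$, and $\lambda^+$ replaces $\lambda^\sharp$.

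\emph{Rule (E3).} Let $f=\ip{x_\zeta}{v}$, and perform the average over $\zeta$ first. If it is a population average, the result is $\ip{\lambda'}{\nabla_iv}$ with $\lambda'=\int x_\zeta\lambda\,P(\dd\zeta)$, and the induction hypothesis applies to $v$. Suppose it is an empirical average over a cell $I$. Let $\tilde v=\nabla_lv$ for $l\in I$, with $\zeta$ as its new variable. Finite differences in $i$ and $l$ commute, so for $l\in B\cap I$,
\[
(\nabla_iv)(B\sm l)=(\nabla_iv)(B)-m^{-1/2}(\nabla_i\tilde v)(z_l;B\sm l).
\]
With $\lambda'=m^{-1}\sum_{l\in B\cap I}X_l\lambda(z_l;B\sm l)$ and $\tilde\lambda=\lambda\,x_\zeta/\sqrt m$, we obtain
\[
\frac1m\sum_{l\in B\cap I}\lambda(z_l;B\sm l)\,\ip{X_l}{(\nabla_iv)(B\sm l)}
=\ip{\lambda'}{\nabla_iv}(B)-\frac1m\sum_{l\in B\cap I}\ip{\tilde\lambda}{\nabla_i\tilde v}(z_l;B\sm l).
\]
The formula for $\tilde v$ may be longer than that for $f$. However, by Lemma \ref{lem:diff}, both $v$ and $\tilde v$ have smaller rank than $f$. So the induction hypothesis applies to both terms.
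\end{proof}

\section{Proofs for Section \ref{sec:meta}}\label{sec:pf3}

We use the Efron--Stein inequality in the following form \cite[Theorem 3.1]{BLM13}. If $F$ and $F_i$ are square integrable functions of independent variables $(z_l)$, and $F_i$ does not depend on $z_i$, then $\var F\le\sum_i\E(F-F_i)^2$. We always apply it conditionally on the initialization.

\subsection{Closed expressions are asymptotically normal}

\begin{proposition}\label{prop:closed}
Let $\Phi$ be a vector of $k$ closed scalar expressions.
\begin{enumerate}
\item There are vectors $A_i$ of expressions in one data variable, depending on $i$ only through its cell, such that $\Phi(B\cup i)-\Phi(B)=m^{-1}A_i(z_i;B)$ for $i\notin B$.
\item $\nm{\Phi(B)-\Ez\Phi(B)}{2}\lesssim m^{-1/2}$ for every $B\subset[2m]$.
\item Suppose that $\Phi(B)=\Phi(B\cap[m])$ for all $B$, and put $F=\sqrt m\,(\Phi([m])-\Ez\Phi([m]))$. Then $\E\,\mathfrak d(F,\cov^{(0)}F)\lesssim m^{-1/2}$.
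\end{enumerate}
\end{proposition}

\begin{proof}
Part (1) is Lemma \ref{lem:adj} with $\lambda=1$ and no averages. Part (2) follows from (1), Lemma \ref{lem:mom} and the Efron--Stein inequality. We prove (3) in three steps.

\smallskip\noindent(\textbf{Step 1}). We identify the martingale increments. Let $\mathcal F_i$ be generated by the initialization and $z_1,\dots,z_i$. Write $F=\sum_{i\in[m]}M_i$, where $M_i=\E[F\mid\mathcal F_i]-\E[F\mid\mathcal F_{i-1}]$. Fix $i$, and put
\[
A(\zeta)=A_i(\zeta;[2m]\sm i),\qquad\bar A(\zeta)=\E[A(\zeta)\mid\mathcal F_{i-1}].
\]
The function $A$ depends on the data only through $(z_l)_{l\in[m]\sm i}$. Since $\Phi([m])=\Phi([m]\sm i)+m^{-1}A(z_i)$,
\[
M_i=m^{-1/2}\Big(\bar A(z_i)-\int\bar A\,\dd P\Big).
\]
Lemma \ref{lem:mom} gives $\E|M_i|^3\lesssim m^{-3/2}$.

\smallskip\noindent(\textbf{Step 2}). We show that $Q_i=\E[M_iM_i^\top\mid\mathcal F_{i-1}]$ concentrates. Let $A'$ be obtained from $A$ by exchanging $z_l$ and $z_{m+l}$ for all $l\in[i+1:m]$. Given $\mathcal F_{i-1}$, the random functions $A$ and $A'$ are independent, and both have mean $\bar A$. Hence
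\[
mQ_i=\E[\Psi\mid\mathcal F_{i-1}],\qquad\Psi=\int AA'^\top\dd P-\int A\,\dd P\int A'^\top\dd P .
\]
Take the common refinement of the given partition and its image under the exchange. For this partition, both $A$ and $A'$ are expressions evaluated at $[2m]\sm i$. So the entries of $\Psi$ are closed expressions, and only finitely many formulas occur as $i$ varies. Part (2), applied to $\Psi$, gives
\[
\nm{Q_i-\Ez Q_i}{2}\lesssim m^{-3/2}.
\]

\smallskip\noindent(\textbf{Step 3}). We apply Lindeberg's replacement argument. Given the initialization, let $\mathsf Z_i\sim\mathcal N(0,\Ez Q_i)$ be independent of each other and of the data. Then $\sum_i\mathsf Z_i$ has covariance $\cov^{(0)}F$, and $\Ez|\mathsf Z_i|^3\lesssim\Ez|M_i|^3$. With $U_i=\sum_{j<i}M_j+\sum_{j>i}\mathsf Z_j$,
\[
\Ez\psi(F)-\Ez\psi\Big(\sum_i\mathsf Z_i\Big)=\sum_{i\in[m]}\Ez\big[\psi(U_i+M_i)-\psi(U_i+\mathsf Z_i)\big].
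\]
Expand each term around $U_i$. The first-order terms have mean zero. The second-order terms contribute $\frac12\Ez\tr[\psi''(U_i)(Q_i-\Ez Q_i)]$. Therefore
\[
\mathfrak d(F,\cov^{(0)}F)\lesssim\sum_{i\in[m]}\big(\Ez|Q_i-\Ez Q_i|+\Ez|M_i|^3\big).
\]
By Steps 1 and 2, the right side has expectation $\lesssim m^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}
Use the cells $[m]$ and $[m+1:2m]$, and let training on $B\subset[2m]$ mean training on $B\cap[m]$. The theorem follows from Proposition \ref{prop:closed} and the next lemma.

\begin{lemma}\label{lem:net}
The coordinates of $\bl$ and $\xi$ are expressions in one data variable, and those of $R$ are closed expressions. Every observable, and every coordinate of $\Xi$, is the value at $B=[m]$ of a closed expression that depends only on $B\cap[m]$.
\end{lemma}

\begin{proof}
We show by induction on $t$ that $w^{(t)}(a)$, $V_\alpha^{(t)}(b,a)$ and $V_L^{(t)}(b)$ are expressions without data variables. At $t=0$ they are atoms. Suppose the claim holds at $t$. At a new point $\zeta$, the pre-activation $h_1(a)$ is an expression by (E3). By \eqref{eq:split}, the rest of \eqref{eq:fwd} and \eqref{eq:bwd} uses only (E2), (E6) and (E7). Each use of (E7) is applied to a scalar with one neuron variable.

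At a training point $z_l$ with $l\in B\cap[m]$, we use \eqref{eq:in}. Replace $h_1(a)$ by $w(a)^\sharp$ and each $V_\alpha$ by $V_\alpha^+$. The same formulas then express all forward and backward quantities, and the loss, as expressions evaluated at $(z_l;B\sm l)$. So the updates \eqref{eq:upd} are empirical averages (E5), multiplied by constants that are bounded by (A4). This completes the induction.

The claims for $\bl$, $R$, $\xi$, $\Etr$, $\Elo$, $\Xi$ and the overlaps follow from (E2) and (E4)--(E6).

If $q\le\Lambda$, absorb $G_\alpha$ into $V_\alpha^{(0)}$. An individual neuron $a_0$ is then selected by averaging against the atom $q\bm1_{a=a_0}$. Finally, \cite[Algorithm 1]{HI25} applies functions in $\mathscr C$ to the training-point quantities above and averages them over the sample, with $n/m$ as a bounded constant. Its only other operation is to invert the identity plus a strictly block triangular matrix, and that inverse is a polynomial in the entries. Averages computed earlier enter later ones through \eqref{eq:in}. So $\Ehat^{(t)}_{\mathtt{HI}}$ is the value of a closed expression as well.
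\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}
For closed $\Phi$, the expression $A_i$ in Proposition \ref{prop:closed}(1) is the same for all $i\in[m]$. Put $\mathcal D\Phi(B)=\int A_i(\zeta;B)P(\dd\zeta)$. This is again closed, and for $r<m$,
\[
\Ez\Phi([r+1])-\Ez\Phi([r])=m^{-1}\,\Ez\mathcal D\Phi([r]).
\]
By iteration, the $D$-th forward difference of $\bar R$ with unit step equals $m^{-D}\Ez\mathcal D^DR([r])$ whenever $r+D\le m$. By Lemma \ref{lem:mom}, its $L^2$ norm is $\lesssim m^{-D}$. A $D$-th difference with step $N$ is a sum of $N^D$ such differences. \qed

\section{Proofs for Section \ref{sec:inf}}\label{sec:pf4}

In this section $\nabla$ stands for $\nabla_i$ with $i\in[m]$. We write $\nabla\bl(z,z';B)$ for $\sqrt m$ times the change in the loss at $z$ when $z'$ is added to $B$, and similarly for $\nabla\xi$. By Proposition \ref{prop:closed}(1) and Lemma \ref{lem:mom}, for every $p$,
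\begin{equation}\label{eq:Rstab}
\nm{R(B\cup i)-R(B)}{p}\lesssim_p m^{-1},\qquad\text{and hence}\qquad\nm{\nabla\xi-\nabla\bl}{p}\lesssim_p m^{-1/2}.
\end{equation}
Call a random vector \emph{centered in $z_i$} if its integral over $z_i$ vanishes when everything else is held fixed.

\begin{lemma}\label{lem:cov}
Let $i\ne j$. Suppose that $U_i$ and $U_i^{(j)}$ are square integrable and centered in $z_i$, and that $U_i^{(j)}$ does not depend on $z_j$. Suppose the same with $i$ and $j$ exchanged. Then
\[
\Ez U_iU_j^\top=\Ez\big(U_i-U_i^{(j)}\big)\big(U_j-U_j^{(i)}\big)^\top .
\]
\end{lemma}

\begin{proof}
Integrating over $z_j$ gives $\Ez U_i^{(j)}U_j^\top=0$. Integrating over $z_i$ gives $\Ez(U_i-U_i^{(j)})U_j^{(i)\top}=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:loo}}
(1). We have $\Elo-\Ete-\Xi=m^{-1}\sum_i\big(R([m]\sm i)-R([m])\big)$. The first claim follows from \eqref{eq:Rstab}. The second then follows from Proposition \ref{prop:closed}(3) for $\Xi$, because $\Ez\Xi=0$ and the test functions are Lipschitz.

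(2). Let $B=[3:m]$. Since $\Gamma=\Ez\nabla\bl(z_1,z_2;B)\nabla\bl(z_2,z_1;B)^\top$, Lemma \ref{lem:mom} bounds both $\mathsf S$ and $\Gamma$. Apply Lemma \ref{lem:cov} with $U_i=\xi(z_i;[m]\sm i)$ and $U_i^{(j)}=\xi(z_i;[m]\sm\{i,j\})$. By exchangeability,
\[
\Sigma=\Ez U_1U_1^\top+\frac{m-1}{m}\,\Ez\,\nabla\xi(z_1,z_2;B)\,\nabla\xi(z_2,z_1;B)^\top .
\]
By Lemma \ref{lem:mom} and \eqref{eq:Rstab}, the two terms are within $Cm^{-1/2}$ of $\mathsf S$ and $\Gamma$ in $L^2$.

(3). For $j\ne i$ we have $\Ez[U_j\mid z_i]=0$, so $\Ez[\Xi\mid z_i]=m^{-1}\Ez[U_i\mid z_i]$. These are the projections of $\Xi$ onto $m$ mutually orthogonal subspaces. Also $\Ez[U_1\mid z_1]=\Ez[\bl(z_1;[2:m])\mid z_1]-\bar R(m-1)$. Bessel's inequality gives the claim. \qed

\subsection{Proof of Theorem \ref{thm:ci}}
Note that $N\le2m/J$, so $DN\le m$ and the sets $B_{j,d}$ exist. Fix $d\in[D]$, and write $B_i=B_{j,d}$ for $i\in I_j$. Then
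\begin{equation}\label{eq:dec}
\mathsf{CV}_d-\Ete-\Xi=\frac1m\sum_iU_i+\frac1m\sum_i\big(R(B_i)-R([m])\big),
\end{equation}
where now $U_i=\xi(z_i;B_i)-\xi(z_i;[m]\sm i)$.

\smallskip\noindent(\textbf{Step 1}). We bound the first sum in \eqref{eq:dec}. Lemma \ref{lem:mom} gives $\nm{U_i}{2}^2\lesssim J^{-1}$. For $l\ne i$, define $U_i^{(l)}$ by removing $l$ from both training sets in $U_i$. If $l\in B_i$, then
\[
U_i-U_i^{(l)}=m^{-1/2}\big[\nabla\xi(z_i,z_l;B_i\sm l)-\nabla\xi(z_i,z_l;[m]\sm\{i,l\})\big].
\]
The second bound of Lemma \ref{lem:mom}, applied to $\nabla\xi$, shows that the squared $L^2$ norm of this is $\lesssim(mJ)^{-1}$. There are at most $dN$ other indices $l$, and for them the squared norm is $\lesssim m^{-1}$. So $\sum_{l\ne i}\nm{U_i-U_i^{(l)}}{2}^2\lesssim J^{-1}$. By Lemma \ref{lem:cov} and the Cauchy--Schwarz inequality,
\[
\Big\lVert\frac1m\sum_iU_i\Big\rVert_2^2\le\frac1{m^2}\sum_i\Big(\nm{U_i}{2}^2+\sum_{l\ne i}\nm{U_i-U_i^{(l)}}{2}^2\Big)\lesssim\frac1{mJ}.
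\]

\smallskip\noindent(\textbf{Step 2}). We show that the second sum in \eqref{eq:dec} is close to its mean. Let $B\subset[m]$ have size $m-dN$. Compare $R(B)-R([m])$ with the same quantity after removing an index $l$ from both sets. For each of the $dN$ indices $l\notin B$, the change has $L^2$ norm $\lesssim m^{-1}$. For $l\in B$, the change is
\[
m^{-1}\big[A_l(z_l;B\sm l)-A_l(z_l;[m]\sm l)\big],
\]
where $A_l$ is the expression attached to $R$ by Proposition \ref{prop:closed}(1). By Lemma \ref{lem:mom}, its norm is $\lesssim m^{-1}J^{-1/2}$. The Efron--Stein inequality gives
\[
\big\lVert R(B)-R([m])-\big(\bar R(m-dN)-\bar R(m)\big)\big\rVert_2^2\lesssim\frac N{m^2}+\frac1{mJ}\lesssim\frac1{mJ}.
\]

\smallskip\noindent(\textbf{Step 3}). We remove the bias. The weights $(-1)^{d-1}\binom Dd$, $d\in[D]$, sum to one. By Steps 1 and 2,
\[
\Big\lVert\Ehat-\Ete-\Xi+\sum_{d=0}^D(-1)^d\binom Dd\bar R(m-dN)\Big\rVert_2\lesssim(mJ)^{-1/2}.
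\]
By Theorem \ref{thm:smooth}, the sum over $d$ has norm $\lesssim J^{-D}$. Together with Theorem \ref{thm:loo}(1), this proves the first bound in \eqref{eq:ci}.

\smallskip\noindent(\textbf{Step 4}). We treat the covariance estimate. Put $B^j=[m]\sm\{2j-1,2j\}$. Then $H_j=H(z_{2j-1},z_{2j};B^j)$, where $H$ is a matrix of expressions in two data variables, built from $\bl$ and $\nabla\bl$. The matrix $\Gamma$ is symmetric by exchangeability, so $\Ez H_j=\mathsf S+\Gamma$.

Fix one entry of $H$, and let $j\ne j'$. Replace both $B^j$ and $B^{j'}$ by $B^\circ=B^j\cap B^{j'}$. By Lemma \ref{lem:mom}, this changes $H_j$ and $H_{j'}$ by $\lesssim m^{-1/2}$ in $L^2$. After the replacement, the two are independent given the initialization and $(z_l)_{l\in B^\circ}$. Their common conditional mean is the closed expression $\iint H(\zeta,\zeta';B^\circ)P(\dd\zeta)P(\dd\zeta')$, which concentrates by Proposition \ref{prop:closed}(2). Hence $\E|\cov^{(0)}(H_j,H_{j'})|\lesssim m^{-1/2}$, and
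\[
\Big\lVert\frac1J\sum_jH_j-\mathsf S-\Gamma\Big\rVert_2^2\lesssim J^{-1}+m^{-1/2}.
\]
Taking the positive semi-definite part does not increase the Frobenius distance to $\Sigma$. Theorem \ref{thm:loo}(2) now gives the second bound in \eqref{eq:ci}.

\smallskip\noindent(\textbf{Step 5}). We deduce the coverage. Put $U=\sqrt m(\Ehat-\Ete)$. By \eqref{eq:ci} and Theorem \ref{thm:loo},
\[
e_m=\mathfrak d(U,\Sigma)+\Ez|\hat\Sigma-\Sigma|
\]
tends to zero in probability, and $|\Sigma|$ is bounded in probability. By compactness, it is enough to prove that the coverage tends to $1-\beta$ along any sequence of initializations for which $e_m\to0$ and $\Sigma\to\Sigma_\infty$, where $\Sigma_\infty$ has positive diagonal.

Along such a sequence, $U$ converges in law to $\mathsf Z\sim\mathcal N(0,\Sigma_\infty)$, and $\hat\Sigma\to\Sigma_\infty$ in probability. The variable $\max_t|\mathsf Z_t|/(\Sigma_\infty)_{tt}^{1/2}$ is a norm of a non-zero centered Gaussian vector. Its distribution function is therefore continuous and strictly increasing on $[0,\infty)$. So $\hat c$ converges in probability to its $(1-\beta)$-quantile, and Slutsky's lemma completes the proof. \qed

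\section{Proofs for Section \ref{sec:price}}\label{sec:pf5}

\subsection{Proof of Proposition \ref{prop:price}}
Let $g_i=Y_iX_i\sim\mathcal N(\mu,I_n)$. With $w=w(B)$ as in \eqref{eq:onestep},
\[
\bl(z_i;B)=(1-\ip{w}{g_i})^2,\qquad R(B)=(1-\ip{w}{\mu})^2+|w|^2 .
\]

\smallskip\noindent(\textbf{Step 1}). We compute $\mathsf S$ and $\Gamma$. For $B=[3:m]$, we have $|w|^2\to s$ and $\ip{w}{\mu}\to0$ in every $L^p$, uniformly over $\mathcal M$. Hence
\[
\mathsf S=\E\big[4(1-\ip{w}{\mu})^2|w|^2+2|w|^4\big]\to4s+2s^2 .
\]
Next,
\[
\nabla\bl(z_1,z_2;B)=-2\eta\,m^{-1/2}(1-\ip{w}{g_1})\ip{g_1}{g_2}+\eta^2m^{-3/2}\ip{g_1}{g_2}^2,
\]
and the last term is $O(m^{-1/2})$ in $L^2$. So $\Gamma=4\eta^2m^{-1}\E\tr(M^2)+o(1)$, where
\[
M=\E\big[(1-\ip{w}{g_1})g_1g_1^\top\mid w\big]=(1-\ip{w}{\mu})(I_n+\mu\mu^\top)-w\mu^\top-\mu w^\top .
\]
Since $\E\tr(M^2)=n+o(n)$, we get $\Gamma\to4s$.

\smallskip\noindent(\textbf{Step 2}). We construct a prior for the lower bound. Fix $\theta>0$, and let $\pi(u)=2\sin^2(\pi u)$ be a density on $[0,1]$. Its Fisher information $I_\pi$ is finite. Draw $\rho$ so that $\sqrt m\rho/\theta$ has this density, and then draw
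\[
\mu\mid\rho\ \sim\ \mathcal N\Big(0,\frac{\rho}{m(1-\rho)}I_n\Big).
\]
The mean $\bar g=m^{-1}\sum_ig_i$ is sufficient. Given $\rho$, it has law $\mathcal N(0,I_n/(m(1-\rho)))$, so the Fisher information of the data about $\rho$ is $I(\rho)=n/(2(1-\rho)^2)$. Given $\rho$ and the data, $\mu\sim\mathcal N(\rho\bar g,\rho I_n/m)$. With $w=\eta\bar g$, it follows that
\begin{align*}
\E[\Ete^{(1)}\mid\text{data},\rho]&=1+|w|^2-2\eta\rho|\bar g|^2+\eta^2\big(\rho^2|\bar g|^4+\rho|\bar g|^2/m\big)\\
&=1+|w|^2-2\eta\,\frac nm\,\rho+O_{L^2}(m^{-1}).
\end{align*}
The last step uses $\rho\le\theta m^{-1/2}$ and $|\bar g|^2-n/m=O_{L^2}(m^{-1/2})$.

\smallskip\noindent(\textbf{Step 3}). We bound the Bayes risk. The van Trees inequality \cite{GL95} states that every estimator $\tilde\rho$ satisfies
\[
\E(\tilde\rho-\rho)^2\ge\big(\E I(\rho)+mI_\pi/\theta^2\big)^{-1}.
\]
Apply it to $\tilde\rho=(1+|w|^2-\tilde{\mathscr E})\,m/(2\eta n)$. By Step 2 and the conditional Jensen inequality, uniformly in $\tilde{\mathscr E}$,
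\begin{equation}\label{eq:bayes}
m\,\E\big(\tilde{\mathscr E}-\Ete^{(1)}\big)^2\ge\frac{4\eta^2\phi^{-2}}{(2\phi)^{-1}+I_\pi/\theta^2}-o(1).
\end{equation}
For $\mu\in\mathcal M$, the test error lies in $[0,3+3|w|^2]$. Projecting $\tilde{\mathscr E}$ onto this interval does not increase its risk on $\mathcal M$, so we may assume that it takes values there. The prior probability of $\mu\notin\mathcal M$ is exponentially small in $m$. By the Cauchy--Schwarz inequality, that event contributes $o(1)$ to \eqref{eq:bayes}. Letting $m\to\infty$ and then $\theta\to\infty$ gives the bound $8\eta^2/\phi=8s$. \qed

\subsection{Proof of Proposition \ref{prop:bias}}
At the first iteration, the Onsager matrix of \cite[Algorithm 1]{HI25} is the identity. So $\Ehat_{\mathtt{HI}}^{(1)}=m^{-1}\sum_i(Y_i-\hat u_i)^2$, where $\hat u_i=\ip{X_i}{w([m])}-(n/m)Y_i$. Put $u_i=\ip{X_i}{w([m]\sm i)}$ and $\chi_i=|X_i|^2-n$. Then $\hat u_i-u_i=Y_i\chi_i/m$, and $\E Y_i^2\chi_i^2=O(n)$. By Theorem \ref{thm:loo}(1),
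\[
\E\big(\Ehat_{\mathtt{HI}}^{(1)}-\Ete^{(1)}\big)=-\frac2m\,\E\big[(Y_1-u_1)Y_1\chi_1\big]+O(m^{-1}).
\]
Let $Z=Y_1-1$. Then $\E[u_1\mid z_1]=(1-m^{-1})Z$. Moreover $\E\chi_1=0$, $\E Z\chi_1=\kappa\sqrt n$ and $\E Z^2\chi_1=\E X_{11}^4-1$. Therefore
\[
\E\big[(Y_1-u_1)Y_1\chi_1\big]=\E\big[(1+Z/m)(1+Z)\chi_1\big]=\kappa\sqrt n+o(1),
\]
and the claim follows. \qed

\end{document}
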